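# A polynomial-time approximation scheme, with overestimated filter order, for MAXVAR canonical correlation analysis of convolutive mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum variance (MAXVAR) version of canonical correlation analysis (CCA) explains several data sets by a few common signals and is solved by an eigendecomposition. When these signals arrive through unknown filters, the same least squares cost becomes the nonconvex maximum likelihood criterion of blind multichannel estimation. We prove that it can be minimized almost optimally in polynomial time if the filter order is overestimated.

Given $N$ arbitrary $m$-dimensional samples and a circular convolution model, a randomized algorithm returns a channel with exactly $r$ inputs and order at most $(m/\varepsilon)^cL$, where $c$ is a large absolute constant. Its expected cost is at most $1+\varepsilon$ times the global optimum for order $L$, plus a fraction $\delta$ of the data energy. The number of exact arithmetic operations is polynomial in $N$, $m$, $L$, $1/\varepsilon$ and $\log(1/\delta)$. Nothing is assumed about the channel, the sources or the noise. We deduce a denoising bound for white Gaussian noise, and a similar approximation scheme for fitting difference equations to nonperiodic records.

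*Keywords:* Canonical correlation analysis (CCA); Convolutive mixtures; Blind channel estimation; Dynamic principal components; Global total least squares; Approximation algorithms

## 1. Introduction

Canonical correlation analysis (CCA) looks for the linear structure shared by two data sets (Hotelling, 1936), and Kettenring (1971) extended it to any number of sets. Vía, Santamaría, and Pérez (2007) showed that his maximum variance (MAXVAR) extension amounts to a family of least squares (LS) regressions coupled by one reference signal, and used this fact to train a neural network. They proposed two further targets for the approach: blind equalization of multiple-input multiple-output (MIMO) channels, and separation of convolutive mixtures. In both, the common signals reach each data set through unknown finite impulse response (FIR) filters, and the LS fit is no longer an eigenvalue problem.

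This fit has been studied under several names. It is deterministic maximum likelihood (ML) in blind channel estimation (Hua, 1996), and generalized dynamic principal component analysis in statistics (Peña & Yohai, 2016). In systems theory, its difference equation form is misfit minimization or global total least squares (Roorda & Heij, 1995; Willems, 1987), a central case of structured low-rank approximation (Markovsky, 2008).

The usual solvers are local. Spectral methods (Moulines, Duhamel, Cardoso, & Mayrargue, 1995; Xu, Liu, Tong, & Kailath, 1995) are exact for identifiable noiseless data, but their accuracy depends on an eigenvalue gap that is often tiny (Lee, Krahmer, & Romberg, 2018). The convex relaxation of Cifuentes (2021) is proved exact only near a nondegenerate noiseless model. We know of no published polynomial-time algorithm that approximates the optimal cost for arbitrary data with filters whose order is independent of the record length, even for one source and two sensors.

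This paper gives such an algorithm, with approximation factor $1+\varepsilon$ and any prescribed number of sources. It overestimates the order $L$ by a factor $(m/\varepsilon)^c$, where $m$ is the total dimension of the data. That factor does not depend on the record length, the noise level or the conditioning of the channel. An additive error of $\delta$ times the data energy is also allowed, and it enters the running time only through $\log(1/\delta)$.

The result is a complexity theorem in exact arithmetic. The constant $c$ is large, the statement is informative only for records longer than the returned order, and we report no simulations. It concerns the value of the fit and does not assert that the sources are identifiable.

The algorithm rests on a simple observation. A channel of order $L$ is annihilated by a large linear space of longer filters. Methods that extract one eigenvector suffer from this multiplicity, whereas we keep the whole space. After division by a suitable common denominator, the space yields a feasible point of a convex program. The two difficulties are to find that denominator without knowing the channel, and to return from the convex program to exactly $r$ sources.

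Section 2 recalls MAXVAR, and Section 3 states the convolutive problem and the main theorem. Sections 4, 5 and 6 develop the three stages of the algorithm. Section 7 derives two consequences, Section 8 compares the result with earlier techniques, and Section 9 concludes. The rounding lemma is proved in the Appendix.

We use the following notation:

| Symbol | Meaning |
|---|---|
| $(\cdot)^{\mathrm H}$, $\otimes$ | Conjugate transpose, Kronecker product |
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_F$ | Euclidean or spectral norm, Frobenius norm |
| $\sigma_{\min}(\cdot)$ | Smallest singular value |
| $A\preceq B$ | $B-A$ is positive semidefinite |
| $\operatorname{Tr}(\cdot)$ | Trace |
| $\operatorname{Tr}_m[\cdot]$ | Matrix of the traces of the $m\times m$ blocks |
| $E[\cdot]$ | Expectation |

## 2. Review of MAXVAR analysis of several data sets

Let $X_k\in\mathbb C^{N\times m_k}$, $k=1,\dots,M$, have full column rank, and let $U_k$ be an orthonormal basis of the range of $X_k$. Put $U=[U_1\cdots U_M]$ and $m=\sum_km_k$. The MAXVAR variates are the leading left singular vectors of $U$, and the associated eigenvalues $\beta^{(i)}$ are those of $U^{\mathrm H}U/M$ (Vía et al., 2007, Section 3.3).

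Write $x(t)\in\mathbb C^m$ for the transposed rows of $U$. By the Eckart–Young theorem, the first $r$ variates solve

$$
\min_{H_0\in\mathbb C^{m\times r},\ s(t)\in\mathbb C^r}\ \sum_{t=0}^{N-1}\|x(t)-H_0s(t)\|^2=m-M\sum_{i=1}^r\beta^{(i)}. \tag{1}
$$

Thus MAXVAR chooses the $r$ common signals on which all the whitened data sets are best regressed.

## 3. Generalization to convolutive mixtures

### 3.1. Cost function

Now let each data set be regressed on delayed copies of the common signals as well. The cost in (1) becomes

$$
\sum_{t=0}^{N-1}\Big\|x(t)-\sum_{l=0}^LH_l\,s(t-l)\Big\|^2, \tag{2}
$$

with time taken modulo $N$, as in transmission with a cyclic prefix. Nonperiodic records are treated in Section 7.2. From here on $x(t)$ is arbitrary. For whitened data sets, (2) is MAXVAR with memory. For raw sensor outputs, it is the ML criterion for deterministic sources in white Gaussian noise.

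Put $z_j=e^{-2\pi\mathrm ij/N}$, $x_j=N^{-1/2}\sum_tx(t)z_j^t$ and $H(z)=\sum_lH_lz^l$. Minimizing (2) over the sources gives

$$
J(H)=\sum_{j=1}^N\operatorname{Tr}\big(Q_j(H)R_j\big), \tag{3}
$$

where $R_j=x_jx_j^{\mathrm H}$ and $Q_j(H)$ projects onto the orthogonal complement of the range of $H(z_j)$.

We study (3) for arbitrary matrices $R_j\succeq0$ and arbitrary distinct *nodes* $z_j$ on the unit circle. This also covers several blocks of data and frequency weighting. Let $\Delta$ be the smallest distance between two nodes, so that $\Delta\ge4/N$ for the Fourier nodes.

Let $\mathcal H_L$ be the set of $m\times r$ polynomial matrices of degree at most $L$ that have rank $r$ at every node. Such matrices are dense, so the rank condition does not change the infimum of (2). Define

$$
J_L=\inf_{H\in\mathcal H_L}J(H),\qquad \mathcal E=\sum_j\operatorname{Tr}R_j,\qquad n=m-r .
$$

### 3.2. Main result

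We count arithmetic operations, comparisons, Hermitian eigendecompositions and draws of uniform or Gaussian variables, all performed exactly.

**Theorem 1.** *There are an absolute constant $c$ and a randomized algorithm with the following property. Given the nodes $z_j$, matrices $R_j\succeq0$, integers $1\le r<m$ and $L\ge1$, and $\varepsilon,\delta\in(0,1)$, it returns $\hat H\in\mathcal H_{L'}$ with*

$$
L'\le(m/\varepsilon)^cL,\qquad E[J(\hat H)]\le(1+\varepsilon)J_L+\delta\mathcal E. \tag{4}
$$

*The number of operations is polynomial in $N$, $m$, $L$, $1/\varepsilon$, $\log(1/\delta)$ and $\log(2/\Delta)$.*

The cost bound can also be made to hold with probability $1-\gamma$. By Markov's inequality, a run with parameters $\varepsilon/3$ and $\delta/2$ meets it with probability at least $\varepsilon/4$. It therefore suffices to keep the best of $O(\varepsilon^{-1}\log(1/\gamma))$ runs.

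For the proof we set

$$
\eta=\frac\varepsilon8,\qquad\kappa=\frac{4m}\eta,\qquad d=\Big\lceil\frac{64\kappa mrL}{\eta}\Big\rceil . \tag{5}
$$

In particular $d\ge8rL$ and $d\ge8m$. If $N\le d$, interpolating $r$ leading eigenvectors of each $R_j$ gives a channel of degree less than $d$ and cost at most $J_L$. We may therefore assume $N>d$ and $\mathcal E>0$.

Put $\bar J=J_L+\delta\mathcal E$ and fix $H_\star\in\mathcal H_L$ with $J(H_\star)\le\bar J$. These two objects appear only in the analysis.

### 3.3. Banks of annihilating filters

Let $\psi(z)=[1,z,\dots,z^{d-1}]^{\mathrm H}$ and $\psi_j=\psi(z_j)$, so that $\|\psi_j\|^2=d$. We identify $h\in\mathbb C^d\otimes\mathbb C^m$ with the vector polynomial $h(z)=(\psi(z)^{\mathrm H}\otimes I)h$. For a positive definite $d\times d$ matrix $S$ and $|z|=1$, define

$$
b_S(z)=\psi(z)^{\mathrm H}S\psi(z),\qquad V_S(z)=\frac{S^{1/2}\psi(z)}{\sqrt{b_S(z)}}\otimes I_m . \tag{6}
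$$

We write $V_j=V_S(z_j)$ when $S$ is clear. Since $V_S^{\mathrm H}V_S=I$, any $0\preceq Z\preceq I$ gives a function

$$
G(z)=V_S(z)^{\mathrm H}ZV_S(z),\qquad 0\preceq G(z)\preceq I .
$$

This function is a matrix trigonometric polynomial of degree less than $d$, divided by $b_S$. It will stand in for the projectors $Q_j$.

**Lemma 1.** *For every $S\succ0$ there is an orthogonal projector $P$ with $\operatorname{Tr}P\ge nd-rL$ and $V_j^{\mathrm H}PV_j\preceq Q_j(H_\star)$ for all $j$.*

**Proof.** On the unit circle, $H_\star(z)^{\mathrm H}h(z)$ contains only the powers $z^{-L},\dots,z^{d-1}$. Hence the space $\mathcal N$ of all $h$ for which it vanishes identically has dimension at least $md-r(d+L)=nd-rL$.

Let $P$ project onto $(S^{-1/2}\otimes I)\mathcal N$. For $h\in\mathcal N$,

$$
V_j^{\mathrm H}(S^{-1/2}\otimes I)h=h(z_j)/\sqrt{b_S(z_j)}
$$

lies in the range of $Q_j(H_\star)$. So $V_j^{\mathrm H}PV_j$ is a positive semidefinite contraction whose range lies in that of $Q_j(H_\star)$. □

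The next bound is used only inside logarithms. Put $\Lambda=d(2/\Delta)^{2d}$.

**Lemma 2.** *For any set $\mathcal I$ of $d$ nodes, the Lagrange polynomials of $\mathcal I$ have squared modulus at most $\Lambda/d$ on the unit circle, and $\sum_{j\in\mathcal I}\psi_j\psi_j^{\mathrm H}\succeq I/\Lambda$.*

**Proof.** Each Lagrange polynomial is a product of $d-1$ factors of modulus at most $2/\Delta$. By Parseval's identity, interpolation and Cauchy–Schwarz, a polynomial $q$ of degree less than $d$ satisfies

$$
\|q\|^2\le\max_{|z|=1}|q(z)|^2\le\Lambda\sum_{j\in\mathcal I}|q(z_j)|^2 .\qquad\square
$$

## 4. Iterative algorithm for a first filter bank

The first stage finds a function $G_0$ whose cost is $O(m\bar J)$ and which has $n$ eigenvalues bounded away from zero at all but fewer than $d$ nodes.

Fix $\lambda>0$. For $S\succ0$ define

$$
B(S)=\sum_jV_jR_jV_j^{\mathrm H},\qquad Z(S)=\big(I+B(S)/\lambda\big)^{-1}.
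$$

The matrix $B(S)$ is a frequency-weighted correlation matrix of delayed copies of the data. The matrix $Z(S)$ retains all its eigenvectors and favors those with a small residual. The denominator is updated through

$$
T(S)=\operatorname{Tr}_m\!\left[\Big(S^{-1}\otimes I+\frac1\lambda\sum_j\frac{\psi_j\psi_j^{\mathrm H}\otimes R_j}{b_S(z_j)}\Big)^{-1}\right]=S^{1/2}\operatorname{Tr}_m[Z(S)]\,S^{1/2}. \tag{7}
$$

The first expression shows that $S\preceq S'$ implies $T(S)\preceq T(S')$. The second gives

$$
\operatorname{Tr}\big(S^{-1}T(S)\big)=\operatorname{Tr}Z(S),\qquad
\psi_j^{\mathrm H}T(S)\psi_j=b_S(z_j)\operatorname{Tr}\big(V_j^{\mathrm H}Z(S)V_j\big). \tag{8}
$$

Run the recursion

$$
S_0=I,\qquad S_{i+1}=I+\frac{T(S_i)}{n-3/8} \tag{9}
$$

up to $i_0=\lceil d\log_2(8md^2\Lambda)\rceil$. With $S=S_{i_0}$, put

$$
G_0(z)=V_S(z)^{\mathrm H}Z(S)V_S(z),\qquad w_j=\operatorname{Tr}\big(G_0(z_j)R_j\big).
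$$

Call node $j$ *regular* if $b_S(z_j)\ge8md$, and let $\mathcal R$ be the set of regular nodes.

**Lemma 3.**

*(a) For every $\lambda>0$, we have $w_j\le m\lambda$ for all $j$ and $\sum_jw_j\le md\lambda$. At every regular node, the $n$-th largest eigenvalue of $G_0(z_j)$ is at least $1/(2m)$.*

*(b) If $\lambda d\ge8\bar J$, fewer than $d$ nodes are irregular.*

**Proof.** (a) Write $Z=Z(S)$ and $B=B(S)$. The matrices $Z^{1/2}V_jR_jV_j^{\mathrm H}Z^{1/2}$ are positive semidefinite, have rank at most $m$, and have trace $w_j$. Their sum is $ZB\preceq\lambda I_{md}$. This proves both bounds on $w_j$.

Since $S_1\succeq S_0$ and $T$ is monotone, the sequence $S_i$ increases. Therefore

$$
T(S)=(n-\tfrac38)(S_{i_0+1}-I)\succeq(n-\tfrac38)(S-I).
$$

At a regular node, (8) now gives

$$
\operatorname{Tr}G_0(z_j)\ge(n-\tfrac38)\big(1-d/b_S(z_j)\big)\ge n-\tfrac12 .
$$

All eigenvalues of $G_0(z_j)$ lie in $[0,1]$. The $r+1$ smallest thus sum to at least $1/2$, and the largest of these is at least $1/(2m)$.

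(b) Let $P$ be the projector of Lemma 1 for $S_i$. Then $\operatorname{Tr}(PB(S_i))\le\bar J$. Using $Z(S_i)\succeq I-B(S_i)/\lambda$, we obtain

$$
\operatorname{Tr}Z(S_i)\ge\operatorname{Tr}\big(PZ(S_i)\big)\ge nd-rL-\bar J/\lambda\ge(n-\tfrac14)d .
$$

By (8) and (9), $\operatorname{Tr}(S_i^{-1}S_{i+1})\ge d+d/(8n-3)\ge d+1$. The $d$ eigenvalues of $S_i^{-1}S_{i+1}$ are all at least one, so $\det S_{i+1}\ge2\det S_i$. Hence

$$
\operatorname{Tr}S\ge2^{i_0/d}\ge8md^2\Lambda .
$$

By Lemma 2, the values $b_S(z_j)$ at any $d$ nodes sum to at least $8md^2$. These nodes cannot all be irregular. □

## 5. Convex refinement

### 5.1. Choice of the denominator

The matrices $V_j^{\mathrm H}PV_j$ of Lemma 1 cost no more than $H_\star$, but their traces can be smaller than $n$. A deficit at node $j$ can be made up with $G_0$, at a price proportional to $w_j$. We therefore choose a second denominator for which the deficit is small on average with respect to the weights $w_j$.

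Put $\nu_j=w_j/(4m\lambda)$. By Lemma 3(a), $\nu_j\le1/4$ and $\sum_j\nu_j\le d/4$. For weights $\omega_j>0$ define

$$
S=\Big(\sum_j\omega_j\psi_j\psi_j^{\mathrm H}\Big)^{-1},\qquad \ell_j=\omega_jb_S(z_j). \tag{10}
$$

The leverage scores $\ell_j$ satisfy $\sum_j\ell_j=d$ and $\sum_j\ell_jV_jV_j^{\mathrm H}=I$. Start with all $\omega_j=1$. As long as some node has $\ell_j<\nu_j$, double the weight of one such node and recompute (10).

**Lemma 4.** *The procedure stops after at most $N\log_2(2N^2\Lambda^2)$ doublings. For the final $S$, the projector $P$ of Lemma 1 satisfies*

$$
\sum_jw_j\big(n-\operatorname{Tr}(V_j^{\mathrm H}PV_j)\big)\le4m\lambda rL, \tag{11}
$$

*and every term of the sum is nonnegative.*

**Proof.** Increasing a weight decreases $S$. So $\ell_j\le2\nu_j$ just after $\omega_j$ is doubled, and doubling other weights preserves this inequality. At every stage, the nodes that have been doubled therefore have $\ell_j\le1/2$ and total leverage at most $d/2$.

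Let $\omega_*$ be the $d$-th largest weight. Lemma 2 gives $S\preceq(\Lambda/\omega_*)I$. The nodes that still have weight one carry leverage at least $d/2$. Thus $d/2\le Nd\Lambda/\omega_*$, that is, $\omega_*\le2N\Lambda$.

Suppose that the largest weight $\omega_j$ exceeds one. Choose $d$ nodes of largest weight, including $j$, and let $q$ be their Lagrange polynomial with $q(z_j)=1$. By Cauchy–Schwarz, $1\le b_S(z_j)\,q^{\mathrm H}S^{-1}q$. Hence

$$
\frac12\ge\ell_j\ge\frac{\omega_j}{\sum_i\omega_i|q(z_i)|^2}\ge\frac{\omega_j}{\omega_j+N\Lambda\omega_*}.
$$

So no weight ever exceeds $2N^2\Lambda^2$, which bounds the number of doublings.

By Lemma 1, $\operatorname{Tr}(V_j^{\mathrm H}PV_j)\le n$ for each $j$, and

$$
\sum_j\ell_j\big(n-\operatorname{Tr}(V_j^{\mathrm H}PV_j)\big)=nd-\operatorname{Tr}P\le rL .
$$

At termination $w_j\le4m\lambda\ell_j$, and (11) follows. □

### 5.2. The semidefinite program

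With $S$ from Lemma 4, write $G_1(z)=V_S(z)^{\mathrm H}ZV_S(z)$ and $\rho(z)=n-\operatorname{Tr}G_1(z)$. Consider

$$
\min_{Z}\ \sum_{j\in\mathcal R}\Big[\operatorname{Tr}\big(G_1(z_j)R_j\big)+\kappa w_j\rho(z_j)\Big]
\quad\text{subject to}\quad0\preceq Z\preceq I,\quad\rho(z_j)\ge0\ \ (j\in\mathcal R). \tag{12}
$$

The objective is affine in $Z$. On the feasible set it lies between $0$ and $(1+\kappa m)\mathcal E$, because $w_j\le\operatorname{Tr}R_j$. The feasible set is bounded and contains every $Z$ with $0\preceq Z\preceq(n/m)I$.

The ellipsoid method (Ben-Tal & Nemirovski, 2001, Chapter 5) therefore finds a feasible point within $\eta\delta\mathcal E$ of the minimum, using a number of operations polynomial in $N$, $md$ and $\log(\kappa m/(\eta\delta))$. For this point define

$$
A(z)=(1+\eta)\big[G_1(z)+\kappa\rho(z)G_0(z)\big]. \tag{13}
$$

Put $\alpha=2(1+\kappa m)$. Call a Hermitian $m\times m$ matrix *admissible* if its eigenvalues $a_i$ satisfy

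$$
0\le a_i\le\alpha,\qquad\sum_i\min(1,a_i)\ge n. \tag{14}
$$

**Lemma 5.** *Let $0<\zeta\le1$. If $g_i\in[0,1]$ and $\sum_ig_i\ge n-\zeta/2$, then $\sum_i\min(1,(1+\zeta)g_i)\ge n$.*

**Proof.** Suppose that exactly $k$ terms have $(1+\zeta)g_i\ge1$. If $k\ge n$ there is nothing to prove. Otherwise the remaining terms contribute at least $(1+\zeta)(n-k-\zeta/2)\ge n-k$. □

**Lemma 6.** *The matrix $A(z_j)$ is admissible at every regular node. If $\lambda d\le16\bar J$, then*

$$
\sum_{j\in\mathcal R}\operatorname{Tr}\big(A(z_j)R_j\big)\le(1+\eta)\Big[\sum_{j\in\mathcal R}\operatorname{Tr}\big(Q_j(H_\star)R_j\big)+2\eta\bar J\Big]. \tag{15}
$$

**Proof.** Since $0\le\rho(z_j)\le n$, we have $0\preceq A(z_j)\preceq\alpha I$. If $\rho(z_j)\le\eta/2$, apply Lemma 5 to the eigenvalues of $G_1(z_j)$ and use $A(z_j)\succeq(1+\eta)G_1(z_j)$. If $\rho(z_j)>\eta/2$, Lemma 3(a) shows that $A(z_j)$ has $n$ eigenvalues of size at least $\kappa\eta/(4m)=1$. This proves (14).

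The left side of (15) is $1+\eta$ times the objective in (12). The choice $Z=P$ is feasible. By Lemma 1, its first term is at most the sum on the right of (15). By (11) and (5), its second term is at most

$$
4\kappa m\lambda rL\le\frac{64\kappa mrL}{d}\,\bar J\le\eta\bar J .
$$

The optimization error adds at most $\eta\delta\mathcal E\le\eta\bar J$. □

## 6. Extraction of the channel

### 6.1. Rounding by polynomials

We must now replace $A(z)$ by a projector of rank exactly $n$. Rounding each node separately would produce filters of order about $N$. We instead apply one random polynomial map at all frequencies. Its error must be multiplicative, because $R_j$ can be arbitrarily large in directions where $A(z_j)$ is small.

**Lemma 7.** *Let $\Theta=m\alpha/\eta$. There is an absolute constant $c_0$ and a random map $A\mapsto Y(A)\in\mathbb C^{m\times n}$ with the following properties.*

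*(i) The entries of $Y(A)$ are polynomials of total degree at most $\Theta^{c_0}$ in the entries of $A$. The map can be sampled and evaluated with $\Theta^{O(1)}$ operations.*

*(ii) For every admissible $A$, the matrix $Y(A)$ almost surely has rank $n$, and the projector $\Pi(A)$ onto its range satisfies*

$$
E[\Pi(A)]\preceq(1+\eta)A .
$$

The proof is in the Appendix.

We also use a standard perturbation bound. If $X$ and $X'$ have the same size and full column rank, the projectors onto their ranges satisfy

$$
\|\Pi-\Pi'\|=\|(I-\Pi')\Pi\|\le\|X-X'\|/\sigma_{\min}(X). \tag{16}
$$

Indeed, a unit vector $Xv$ lies within $\|X-X'\|\,\|v\|$ of $X'v$.

**Lemma 8.**

*(a) Let $Y(z)$ be an $m\times n$ trigonometric polynomial of degree at most $D$. One can compute, almost surely, an $m\times(m-n)$ polynomial matrix of degree at most $2mD$ whose range is the orthogonal complement of that of $Y(z_j)$ at every node where $Y$ has rank $n$.*

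*(b) Let the $m\times r$ polynomial matrix $F$ have degree at most $D$ and rank $r$ at all nodes outside a set $\mathcal I$. Prescribe an $r$-dimensional subspace at each node of $\mathcal I$. One can compute $H\in\mathcal H_{D+|\mathcal I|}$ that has the prescribed ranges on $\mathcal I$ and satisfies $\|Q_j(H)-Q_j(F)\|\le\delta$ at the other nodes.*

**Proof.** (a) Draw a constant Gaussian $m\times(m-n)$ matrix $\Gamma$. Almost surely, $[Y(z),\Gamma]^{\mathrm H}$ is invertible at the nodes in question. There the last $m-n$ columns of its adjugate are independent and are annihilated by $Y(z)^{\mathrm H}$. Multiplying these columns by $z^{mD}$ makes them polynomials of degree at most $2mD$.

(b) Let $F_1$ interpolate bases of the prescribed subspaces on $\mathcal I$, with degree less than $|\mathcal I|$. Let $p(z)=\prod_{j\in\mathcal I}(z-z_j)$ and take $H=pF+\xi F_1$. Choose $\xi>0$ so that

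$$
\xi\|F_1(z_j)\|\le\delta\,\sigma_{\min}\big(p(z_j)F(z_j)\big)\qquad(j\notin\mathcal I).
$$

Since $\delta<1$, the rank is preserved at these nodes, and (16) gives the claim. □

### 6.2. Complete algorithm

> **Algorithm 1.** For each $\lambda=2^{i+3}\delta\mathcal E/d$, with $i=0,\dots,\lceil\log_2(2/\delta)\rceil$:
>
> 1. Run (9) and obtain $G_0$, $w_j$ and $\mathcal R$. Discard this $\lambda$ if $d$ or more nodes are irregular.
> 2. Run the doubling procedure of Section 5.1.
> 3. Solve (12) and form $A(z)$ by (13).
> 4. Draw $Y$ from Lemma 7, clear the denominators of $Y(A(z))$, and apply Lemma 8(a).
> 5. Apply Lemma 8(b), prescribing at each irregular node the span of $r$ leading eigenvectors of $R_j$.
>
> Return the candidate with the smallest cost $J$.

**Proof of Theorem 1.** *Order.* The function $A(z)$ is a trigonometric polynomial of degree at most $2d$, divided by the positive product $b(z)$ of the two denominators. With $D_0=\lfloor\Theta^{c_0}\rfloor$, the matrix $b(z)^{D_0}Y(A(z))$ is a trigonometric polynomial of degree at most $2dD_0$. By Lemmas 6 and 7, it almost surely has rank $n$ at every regular node.

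Lemma 8 then shows that each candidate belongs to $\mathcal H_{L'}$ with $L'\le4mdD_0+d$. By (5), and since $m/\varepsilon>2$, this is at most $(m/\varepsilon)^cL$ for an absolute constant $c$.

*Cost.* Since $\delta\mathcal E\le\bar J\le2\mathcal E$, one of the values of $\lambda$ satisfies $8\bar J\le\lambda d\le16\bar J$. By Lemma 3(b), it is not discarded. Let $H$ be its candidate.

At an irregular node, $H$ has the smallest cost of any $r$-dimensional subspace, and so costs no more than $H_\star$. At a regular node, Lemmas 7 and 8 give

$$
E[Q_j(H)]\preceq(1+\eta)A(z_j)+\delta I .
$$

Summing over the nodes and using (15),

$$
E[J(H)]\le(1+\eta)^2(1+2\eta)\bar J+\delta\mathcal E\le(1+\varepsilon)J_L+3\delta\mathcal E .
$$

The returned channel is at least as good as $H$. Running the algorithm with $\delta/3$ in place of $\delta$ gives (4).

*Operations.* We have $\log\Lambda=O(\log d+d\log(2/\Delta))$, so Steps 1 and 2 take polynomially many iterations. Step 3 was discussed in Section 5.2. The polynomials in Steps 4 and 5 are obtained by evaluation at $O(L')$ points of the unit circle and interpolation. □

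## 7. Performance analysis

### 7.1. White Gaussian noise

A receiver that knows the channel can project each $x_j$ onto the range of $H(z_j)$. In white noise of variance $\sigma^2$, this recovers the noiseless signal with expected squared error $rN\sigma^2$. The next result shows that a blind fit satisfying the cost bound of Theorem 1 comes close to this value on long records, uniformly over channels and sources.

**Corollary 1.** *Let $x_j=y_j+e_j$, where $y_j=H(z_j)s_j$ for some $H\in\mathcal H_L$ and arbitrary deterministic $s_j$, and the $e_j$ are independent $\mathcal{CN}(0,\sigma^2I)$ vectors. Let $R_j=x_jx_j^{\mathrm H}$, $L'\ge L$ and $u=mr(L'+1)\log(mN)$. With probability at least $1-e^{-u}$, every $\hat H\in\mathcal H_{L'}$ with $J(\hat H)\le(1+\varepsilon)J_L+\delta\mathcal E$ satisfies*

$$
\sum_j\|(I-Q_j(\hat H))x_j-y_j\|^2\le\sigma^2\Big[rN+2\varepsilon mN+C\big(\sqrt{mNu}+u\big)\Big]+2\delta\mathcal E ,
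$$

*where $C$ is an absolute constant.*

**Proof.** Take $\sigma=1$ and stack the vectors into $x,y,e\in\mathbb C^{mN}$. To a channel in $\mathcal H_{L'}$ associate the block-diagonal projector $Q$ with blocks $Q_j$, and the vector $v=Qy/\|Qy\|$, with $v=0$ if $Qy=0$.

Compare the real and imaginary parts of all entries of $Q$ and $v$ with the multiples of $(mN)^{-2}$ in $[-1,1]$. After squaring and clearing denominators, the outcomes are determined by the signs of $p=(mN)^{O(1)}$ polynomials of degree $k=O(rN)$ in the $D=2mr(L'+1)$ real channel coefficients. Such a family has at most $(8ekp)^D$ sign patterns (Warren's bound; see Goldberg & Jerrum, 1995). So there are at most $e^{O(u)}$ outcomes. Choose one representative channel for each.

Apply Gaussian and chi-square tail bounds to $\|e\|^2$ and to each representative. With probability at least $1-e^{-u}$,

$$
\big|\|e\|^2-mN\big|\le\tau,\qquad\big|\|Qe\|^2-nN\big|\le\tau,\qquad|v^{\mathrm H}e|^2\le\tau, \tag{17}
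$$

where $\tau=O(\sqrt{mNu}+u)$. Two channels with the same outcome have $\|Q-Q'\|=O(1/(mN^2))$ and $\|v-v'\|^2=O((mN)^{-3})$. After increasing the constant in $\tau$, (17) therefore holds for all of $\mathcal H_{L'}$.

The true channel gives $J_L\le nN+\tau$. For the projector $\hat Q$ of $\hat H$,

$$
J(\hat H)=\|\hat Qy\|^2+2\operatorname{Re}\big(e^{\mathrm H}\hat Qy\big)+\|\hat Qe\|^2\ge\tfrac12\|\hat Qy\|^2+nN-3\tau .
$$

Hence $\|\hat Qy\|^2\le2\varepsilon nN+10\tau+2\delta\mathcal E$. The estimation error is the orthogonal sum of $-\hat Qy$ and $(I-\hat Q)e$, and $\|(I-\hat Q)e\|^2\le rN+2\tau$. □

### 7.2. Nonperiodic records

For a finite record we use the formulation of Willems (1987). A sequence $y(0),\dots,y(N-1)$ in $\mathbb C^m$ is a *trajectory of lag $L$* if

$$
\sum_{l=0}^LK_l\,y(t-l)=0\qquad(L\le t\le N-1)
$$

for some $n\times m$ polynomial matrix $K(z)=\sum_lK_lz^l$ of rank $n$ over the rational functions. By Cramer's rule, every window of the output of an FIR channel with $r$ inputs and order $L$ is a trajectory of lag $rL$.

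Let $\mathcal M_L$ be the infimum of $\sum_t\|x(t)-y(t)\|^2$ over trajectories of lag $L$, and let $\mathcal E=\sum_t\|x(t)\|^2$.

**Corollary 2.** *Let $1\le r<m$, $L\ge1$ and $\varepsilon,\delta\in(0,1)$. With a number of operations polynomial in $N$, $m$, $L$, $1/\varepsilon$ and $\log(1/\delta)$, and with probability at least $0.99$, one can compute a trajectory $\hat y$ of lag at most $(m/\varepsilon)^{c'}L$, together with its equations, such that*

$$
\sum_t\|x(t)-\hat y(t)\|^2\le(1+\varepsilon)\mathcal M_L+\delta\mathcal E .
$$

*Here $c'$ is an absolute constant.*

**Proof.** We may assume $L<N$ and $\mathcal E=1$. Put $\Xi=2+100/\delta$. We apply Theorem 1 to the augmented Fourier vectors $[x_j;\Xi]\in\mathbb C^{m+1}$, with $r+1$ sources and order $4mL$.

Let $y$ be a trajectory of lag $L$. The circular convolution of $K$ and $y$ is supported on $t<L$. Thus $K(z_j)y_j=k(z_j)$ for a vector polynomial $k$ of degree less than $L$, and $[K,-k/\Xi]$ annihilates $[y_j;\Xi]$ at every node. This matrix has rank $n$ at all but at most $nL$ nodes.

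Apply Lemma 8(a) to its conjugate transpose. Then apply Lemma 8(b) with arbitrarily small tolerance, prescribing at each exceptional node a subspace that contains $[y_j;\Xi]$. The resulting degree is at most $2(m+1)L+nL\le4mL$. Hence the augmented optimum is at most $\mathcal M_L\le1$.

With additive parameter $\delta/(2+2N\Xi^2)$, Theorem 1 and repetition give $\hat H$ whose cost is at most $(1+\varepsilon)\mathcal M_L+\delta/2<4$. Let $[y'_j;\xi_j]$ be the projection of $[x_j;\Xi]$ onto the range of $\hat H(z_j)$. Then $|\xi_j-\Xi|\le2$, $\|x-y'\|\le2$ and $\|y'\|\le3$.

Set $\hat y_j=y_j'\,\Xi/\xi_j$. Then $\|\hat y-y'\|\le6/(\Xi-2)$, so this change increases the squared error by less than $\delta/2$. Moreover, $[\hat y_j;\Xi]$ lies in the range of $\hat H(z_j)$.

Apply Lemma 8(a) to $\hat H$, take the conjugate transpose, and multiply by a power of $z$. This gives a polynomial matrix $[\hat K,\hat k]$, of rank $n$ at the nodes, with

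$$
\hat K(z_j)\hat y_j=-\Xi\,\hat k(z_j).
$$

The matrix $\hat K(z_j)$ itself has rank $n$. Otherwise a combination of the rows of $[\hat K,\hat k]$ would give $\Xi=0$. In the time domain, the circular convolution of $\hat K$ and $\hat y$ vanishes for $t>\deg\hat k$. So $\hat y$ is a trajectory of lag $1+\deg[\hat K,\hat k]$, which is at most $(m/\varepsilon)^{c'}L$. □

## 8. Comparison with other techniques

### 8.1. Local and spectral methods

The iterations of Hua (1996), Roorda and Heij (1995) and Peña and Yohai (2016) keep the requested order and are practical, but have no global guarantee for arbitrary data. Lee et al. (2018) prove finite-sample bounds for a spectral method with one source, random noise, and channels in known random subspaces. Their conclusion, recovery of the channel, is stronger than ours and needs such assumptions.

Taking the leading eigenvectors at each frequency (Brillinger, 1981) gives a cost no larger than $J_L$, but generally requires order proportional to $N$. In the single-block case it simply reproduces the noisy data.

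### 8.2. Global methods

Cifuentes (2021) gives a semidefinite relaxation for the nearest rank-deficient structured matrix. It is exact in a neighborhood of noiseless data that satisfy a non-tangentiality condition. Algebraic methods compute all critical points, without a polynomial time bound (Ottaviani, Spaenlehauer, & Sturmfels, 2014).

Enlarging the model has led to guarantees in related problems. Examples are sums of sinusoids (Chen, Kane, Price, & Song, 2016) and linear systems with observed inputs (Hardt, Ma, & Recht, 2018). Neither has unknown sources.

**Table 1.** Guarantees for the convolutive fit and related structured problems.

| Method | Data covered | Guarantee | Returned order |
|---|---|---|---|
| Local iterations | Arbitrary | Local only | $L$ |
| Spectral methods | Noise small relative to an eigenvalue gap | Perturbation bounds | $L$ |
| Cifuentes (2021) | Near a nondegenerate exact model | Global optimum | $L$ |
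| Eigenvectors at each frequency | Arbitrary | Cost at most $J_L$ | Up to $N-1$ |
| Theorem 1 | Arbitrary | $(1+\varepsilon)J_L+\delta\mathcal E$ in expectation | $(m/\varepsilon)^cL$ |

### 8.3. Origin of the ingredients

The dimension count in Lemma 1 is the one behind subspace identification (Moulines et al., 1995). Turning the projector onto a shift-invariant space into a filter also appears in adaptive denoising (Ostrovsky, Harchaoui, Juditsky, & Nemirovski, 2016).

Reweighting by a previous denominator goes back to Sanathanan and Koerner (1963), and the map (7) resembles the iteration of Tyler (1987). Section 5.1 is a one-sided form of the scaling of Forster (2002), obtained by leverage reweighting in the spirit of Cohen et al. (2015).

Relaxing a projector to a matrix with eigenvalues in $[0,1]$, and then sampling a projector with that mean, is used by Warmuth and Kuzmin (2008). The Appendix does this by systematic sampling (Madow, 1949). Its additional content is that the sampling can be carried out by one polynomial map with multiplicative error.

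## 9. Conclusions

We have shown that the convolutive extension of MAXVAR, and with it the deterministic ML criterion for circular MIMO channels, can be approximated within a factor $1+\varepsilon$ in polynomial time on arbitrary data. The number of sources is kept exactly. The price is an additive error $\delta\mathcal E$ and an order larger by a factor $(m/\varepsilon)^c$. A similar guarantee holds for difference equation models of nonperiodic records.

The convex stage uses only $d=O(m^2rL/\varepsilon^2)$ taps, and most of the exponent $c$ comes from the rounding. A cheaper rounding is therefore the main step toward a practical method. Also open are the complexity at the exact order $L$, the behavior in floating-point arithmetic, and a sample-by-sample version of the algorithm.

## Appendix. Proof of Lemma 7

Put $\zeta=\eta/16$, $\tau=\zeta/(4m)$, $h=\zeta\tau$ and $q=\lceil\alpha/h\rceil$. Draw independently:

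- $u_0$, uniform on $[\tau,\tau+h]$;
- $\xi$, uniform on $[0,1]$;
- $\Gamma=[g_1\cdots g_n]$, an $m\times n$ matrix with independent $\mathcal{CN}(0,1)$ entries.

Define

$$
u_k=u_0+kh,\qquad I_k=(u_{k-1},u_k],\qquad\pi_k=\min(1,(1+\zeta)u_k),\qquad k=1,\dots,q .
$$

None of these objects depends on $A$. For the analysis, fix an admissible $A$ with eigenvalues $a_1\ge\dots\ge a_m$ and work in its eigenbasis. The law of $\Gamma$ is the same in this basis. By (14), $a_n\ge1/m$.

### A.1. An ideal rounding

Let $\mu_k$ be the number of eigenvalues in $I_k$, and let $P_k$ be the corresponding spectral projector. Put $s_0=0$ and $s_k=\sum_{k'\le k}\pi_{k'}\mu_{k'}$.

The eigenvalues outside all cells are at most $2\tau$, so their sum is at most $\zeta/2$. Lemma 5, applied to the numbers $\min(1,a_i)\mathbf 1\{a_i>u_0\}$, gives $s_q\ge n$.

For $l=1,\dots,n$, let $k(l)$ be the cell with $s_{k-1}<l-\xi\le s_k$. Let $\nu_k$ count the indices $l$ assigned to cell $k$. The points $l-\xi$ have unit spacing, so

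$$
\nu_k\le\mu_k,\qquad E[\nu_k\mid u_0]\le\pi_k\mu_k .
$$

Define

$$
Y^0=A^3\big[P_{k(1)}g_1\ \cdots\ P_{k(n)}g_n\big],
$$

and let $\Pi^0$ project onto its range.

Up to permutations and zero rows, the matrix in brackets is block diagonal with Gaussian blocks of size $\mu_k\times\nu_k$. It thus has rank $n$ almost surely. The projector onto the range of one block has diagonal entries of mean $\nu_k/\mu_k$.

Eigenvalues in the same cell have ratio at most $1+\zeta$. Multiplication by $A^3$ therefore increases these diagonal entries by a factor at most $(1+\zeta)^6$. Also $\pi_k\le(1+\zeta)^2a_i$ when $a_i\in I_k$. Hence, for all $i$,

$$
E[\Pi^0_{ii}]\le(1+\zeta)^8a_i\le(1+2\eta/3)\,a_i . \tag{A.1}
$$

### A.2. Replacement by polynomials

Let $0<\sigma\le1$ and $0<\beta\le\sigma/4$ be parameters chosen below. Put $W=\alpha+m$ and $t=\lceil W^2/\beta^3\rceil$. For $|u|\le W$, let $f(u)$ be the probability that a binomial variable with $t$ trials and success probability $(1+u/W)/2$ exceeds $t/2$.

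Then $f$ is a polynomial of degree at most $t$. On $[-W,W]$ it is nondecreasing, with values in $[0,1]$. By Chebyshev's inequality,

$$
|f(u)-\mathbf 1\{u>0\}|\le\beta\qquad(\beta\le|u|\le W).
$$

Define

$$
\chi_k(a)=f(a-u_{k-1})-f(a-u_k),\qquad
\tilde s_k=\sum_{k'\le k}\pi_{k'}\operatorname{Tr}\chi_{k'}(A),
$$

$$
\varphi_l(a)=\sum_{k=1}^q\big[f(\tilde s_k-l+\xi)-f(\tilde s_{k-1}-l+\xi)\big]\chi_k(a).
$$

On $[0,\alpha]$ we have $\chi_k\ge0$ and $\sum_k\chi_k\le1$. Hence $0=\tilde s_0\le\dots\le\tilde s_q\le m$ and $0\le\varphi_l(a_i)\le1$. The map of the lemma has columns

$$
Y(A)_l=A^3\big(\varphi_l(A)+\sigma I\big)g_l .
$$

Its entries are polynomials of degree at most $t^2+t+3$ in the entries of $A$.

Let $\Omega$ be the event that every eigenvalue is at distance at least $\beta$ from all the $u_k$, and every $s_k$ is at distance at least $3qm\beta$ from all the points $l-\xi$. It depends only on $u_0$ and $\xi$, and

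$$
\Pr(\Omega^c)\le2m\beta/h+6q(q+1)m\beta . \tag{A.2}
$$

On $\Omega$, each $\chi_k(a_i)$ is within $2\beta$ of $\mathbf 1\{a_i\in I_k\}$, so $|\tilde s_k-s_k|\le2qm\beta$. Each bracket in the definition of $\varphi_l$ is then within $2\beta$ of $\mathbf 1\{k=k(l)\}$. It follows that $|\varphi_l(a_i)-\mathbf 1\{a_i\in I_{k(l)}\}|\le4\beta$, and therefore

$$
\|Y-Y^0\|\le2\sigma\alpha^3\|\Gamma\|_F\quad\text{on }\Omega . \tag{A.3}
$$

### A.3. Mean of the projector

Given $u_0$ and $\xi$, we have $Y=A^3X$, where the entries of $X$ are independent centered complex Gaussians with standard deviations in $[\sigma,2]$. The first $n$ rows of $Y$ are thus almost surely independent.

The law of $\Pi$ is invariant under conjugation by diagonal unitary matrices, so $E[\Pi]$ is diagonal. It remains to show that $p_i=E[\Pi_{ii}]\le(1+\eta)a_i$. We use twice the fact that $1/\sigma_{\min}\le\sum_l1/r_l$, where $r_l$ is the distance from column $l$ of a matrix to the span of its other columns.

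*Small eigenvalues.* Let $i>n$. Write $X_i,Y_i$ for the $i$-th rows and $X_*,Y_*$ for the blocks formed by the first $n$ rows. Since $Y^{\mathrm H}Y\succeq Y_*^{\mathrm H}Y_*$ and $a_n\ge1/m$,

$$
\Pi_{ii}\le\min\big(1,\|Y_iY_*^{-1}\|^2\big)\le\|Y_iY_*^{-1}\|\le m^3a_i^3\,\|X_i\|\,\|X_*^{-1}\| .
$$

Given $u_0$ and $\xi$, the two norms are independent, and $E\|X_i\|\le2\sqrt n$. Given also the other columns of $X_*$, each distance $r_l$ is the modulus of a centered complex Gaussian of variance at least $\sigma^2$. So $E[1/r_l]\le\sqrt\pi/\sigma$, and

$$
p_i\le4m^5a_i^3/\sigma .
$$

Put $a_*=\sqrt{\sigma/(4m^5)}$, which is less than $1/m$. If $a_i\le a_*$, then $i>n$, and the last bound gives $p_i\le a_i$.

*Other eigenvalues.* Now let $r_l$ be the column distances of $[P_{k(1)}g_1\cdots P_{k(n)}g_n]$. Then $1/\sigma_{\min}(Y^0)\le\tau^{-3}\sum_l1/r_l$.

Given $u_0$ and $\xi$, each $r_l^2$ stochastically dominates a standard exponential variable, so $E[r_l^{-3/2}]<4$. Since $E\|\Gamma\|_F^4=mn(mn+1)\le m^4$, Hölder's inequality gives $E[\|\Gamma\|_F/r_l]\le3m$. By (16) and (A.3),

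$$
E\|\Pi-\Pi^0\|\le\Pr(\Omega^c)+6m^2\alpha^3\sigma/\tau^3 . \tag{A.4}
$$

Choose

$$
\sqrt\sigma=\frac{\eta\tau^3}{72\,m^{9/2}\alpha^3},
$$

so that the last term in (A.4) equals $\eta a_*/6$. Then take the largest $\beta\le\sigma/4$ for which the right side of (A.2) is at most $\eta a_*/6$. For $a_i>a_*$, (A.1) and (A.4) give

$$
p_i\le(1+2\eta/3)a_i+\eta a_*/3\le(1+\eta)a_i .
$$

This proves (ii). Finally, $q$, $1/\sigma$, $1/\beta$ and $t$ are bounded by fixed powers of $\Theta$, which proves (i). □
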